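# Convex vertex penalization in every dimension and exact recovery of shape-regular polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** Bredies, Pock and Wirth found a convex functional that penalizes the vertices of planar polygons and left open how to treat polyhedra. We construct such a functional in every dimension by a lifting to orthonormal frames. Among sets of finite volume, it is finite precisely on polyhedra. On a convex polyhedron in $\mathbb R^3$ it is a weighted sum of the area, the total edge length and the number of vertices counted by degree. Our main result is that minimizing it recovers shape-regular polyhedra exactly. Consider a piecewise constant image inside the unit cube whose jump set is a polyhedral surface with $N$ vertices and no junctions. Assume that its faces have no holes and have size and separation of order $\Delta$, that touching facets are uniformly transversal, and that the weights are matched to $\Delta$. Then, with probability at least $1-p$, the image is the unique minimizer given $O(N\log N\log(1/(p\Delta)))$ random Fourier coefficients of frequency $O(1/\Delta)$. From all coefficients in this band it is recovered stably, with Hölder exponent $1/2$ in $L^1$. The order of the bandwidth is optimal, and so is the sample size up to logarithms. At junctions, recovery can fail.

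## 1 Introduction

Since the work of Rudin, Osher and Fatemi [19], the total variation has been the standard convex prior for piecewise constant images. On a pixel grid, it recovers images with few edge pixels exactly from few random Fourier coefficients [7]. However, the number of edge pixels grows as the grid is refined, even for a triangle. In the continuum, the isotropic total variation never recovers a polygon from finitely many coefficients, because it gains by cutting off corners (see [8] and Remark 5.7). A prior adapted to polygons should charge for vertices.

Such a prior was introduced by Bredies, Pock and Wirth [3]. It reads

$$\mathrm{TVX}_0^{\alpha,\beta}(u)=\inf_\mu\ \alpha\|\mu\|_{\mathscr M}+\tfrac\beta2\|\vartheta\cdot\nabla_x\mu\|_{\mathscr M},\tag{1.1}$$

where $\mu$ runs through the positive measures on positions $x$ and orientations $\vartheta$ that represent the gradient of $u$. The approach was extended to Euler's elastica in [4], and Chambolle and Pock [9] proved that this extension is tight on smooth sets. The concluding section of [3] leaves open how edge lengths or vertex numbers of polyhedra could be penalized. Moreover, the experiments there show a striking ability to restore missing data, but no recovery guarantee is given.

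Exact convex recovery without a grid is well understood for separated point sources [6, 18, 20]. Less is known for images. Holler and Wirth [14], the closest work to ours, proved that the anisotropic total variation recovers planar images with horizontal and vertical edges from the frequencies up to $C/\Delta$. They assume a separation $\Delta$ and a sign condition on the jumps, and bound the $L^1$ error by the square root of the noise norm. De Castro, Duval and Petit [10] obtain support recovery for smooth shapes under a non-degenerate source condition, which is assumed. Ongie, Biswas and Jacob [17] use low-rank matrix completion for edges that are zero sets of trigonometric polynomials. Finally, Prony-type methods reconstruct polygons and convex polytopes from a number of moments or Fourier samples linear in the number of vertices [11, 16, 21]. They need no separation, but they are algebraic and rely on specially structured measurements.

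In this paper we extend (1.1) to a convex, lower semi-continuous functional $R$ on $L^1(\mathbb R^d)$ for every $d\ge2$. On convex polytopes it measures the faces of all dimensions exactly, and it is infinite on all non-polyhedral sets (Theorem 3.1).

We then show that $R$ plays for shape-regular polyhedra the role that the $\ell^1$ norm plays for sparse vectors. The images in question may be nonconvex, may take many values and may have facets in arbitrary directions. We require that there are no junctions, that faces have no holes, that touching facets are uniformly transversal, and that face sizes, separations and weights correspond to one scale $\Delta$ (Definition 3.3 and Assumption 5.1). Such an image is recovered exactly and stably from its frequencies up to $C/\Delta$ (Theorem 5.3). If it has $N$ vertices, $CN\log N\log(1/(p\Delta))$ random frequencies from this band give exact recovery with probability at least $1-p$ (Theorem 5.4). The constants depend only on the dimension and the regularity parameter. Both theorems appear to be new already for (1.1).

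As in [6, 14], the proof rests on a dual certificate. Here its admissibility is itself a variational problem on each hyperplane, and the problems for different facets interact where the facets meet. We construct it by an induction over the dimension of the faces.

Section 2 introduces the lifting. Section 3 evaluates the functional on polyhedra and specifies the class of images. Section 4 constructs the certificates, and Section 5 applies them to Fourier data. The last section discusses what remains open.

## 2 Functional lifting to frames

The boundary of a polytope consists of facets, each of which has facets of its own. We record this by applying the divergence theorem repeatedly and keeping every normal that appears. For functions of bounded variation and disintegration we refer to [1].

Fix $d\ge2$ and weights $a_0,\dots,a_{d-1}>0$. Let $E\subset\mathbb R^d$ be a *flat*, that is, an affine subspace, of dimension $k$. Vectors, hyperplanes and open neighborhoods $B_r(X)$ refer to the flat under consideration. Integrals without an indicated measure use the Hausdorff measure of the dimension of the domain. Let $V_i$ be the set of orthonormal tuples $\mathbf n=(n_1,\dots,n_i)$, and put

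$$\operatorname{div}_{\mathbf n}\varphi=\operatorname{div}_x\varphi-\sum_{l\le i}n_l\cdot(D_x\varphi)n_l .$$

**Definition 2.1.** A *lifting* of $v\in L^1(E)$ is a tuple $\mu=(\mu^1,\dots,\mu^k)$ of finite positive measures $\mu^i$ on $E\times V_i$ such that, with $\mu^0=v\,\mathrm dx$,

$$\int\operatorname{div}_{\mathbf n}\varphi\,\mathrm d\mu^i=\int\varphi(x,n_1,\dots,n_i)\cdot n_{i+1}\,\mathrm d\mu^{i+1}\tag{2.1}$$

for $0\le i<k$ and all compactly supported $C^1$ vector fields $\varphi$ on $E\times V_i$. For a bounded Borel function $\theta\ge0$ on $E$ let

$$M(\mu;\theta)=\sum_{i=1}^k a_{k-i}\int\theta(x)\,\mathrm d\mu^i,\qquad R(v)=\inf_\mu M(\mu;1),$$

with $\inf\emptyset=\infty$. If $k<d$, let also $J(v)=a_k\|v\|_1+R(v)$. On a point, $J(v)=a_0|v|$.

**Example 2.2.** In the plane, write $n_1=-\vartheta^\perp$, so that $n_2=\pm\vartheta$. Then (2.1) says that $Dv=\int\vartheta^\perp\mathrm d\mu^1$ and that $\vartheta\cdot\nabla_x\mu^1$ is the difference of the two parts of $\mu^2$. Hence $R$ is the functional (1.1) on $\mathbb R^2$ with $\alpha=a_1$ and $\beta=2a_0$, see [3, (4.4)]. In higher dimensions, $\mu^2$ resembles the boundary measure of a curvature varifold with zero curvature [15].

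**Proposition 2.3.** *For $k\ge1$, the functional $R$ is convex, even, positively one-homogeneous and lower semi-continuous on $L^1(E)$. The infimum is attained if it is finite. Every lifting satisfies $a_{k-1}\int\theta\,\mathrm d|Dv|\le M(\mu;\theta)$.*

*Proof.* The constraints are linear, and replacing $n_1$ by $-n_1$ turns a lifting of $v$ into one of $-v$. Liftings of bounded cost have weak* convergent subsequences, (2.1) passes to the limit, and the cost is weak* lower semi-continuous. The last claim follows from (2.1) with $i=0$. □

We denote the normal of an oriented hyperplane $H$ by $n_H$ and the oppositely oriented hyperplane by $-H$.

**Proposition 2.4.** *Let $k\ge1$ and let $\mu$ be a lifting of $v$. There are a finite measure $\pi$ on the oriented hyperplanes and, for $\pi$-almost every $H$, a function $0\le v_H\in L^1(H)$ with a lifting $\mu_H$, such that for all Borel sets $X$ and all $\theta$,*

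$$-Dv(X)=\int n_H\int_{H\cap X}v_H\ \mathrm d\pi,\qquad M(\mu;\theta)=\int\Big(a_{k-1}\int_H\theta v_H+M(\mu_H;\theta)\Big)\mathrm d\pi.\tag{2.2}$$

*Conversely, if $-Dv=\sum_i v_i\,n_{H_i}\mathscr H^{k-1}\llcorner H_i$ is a finite sum with $v_i\ge0$, then $R(v)\le\sum_iJ(v_i)$.*

*Proof.* Let $h(x,\mathbf n)$ be the hyperplane through $x$ with normal $n_1$, and let $\pi=\sum_{i\ge1}h_\#\mu^i$. Disintegrate $\mu^i=\int\mu_H^{i-1}\,\mathrm d\pi$ along $h$.

If $f$ is a smooth function of the hyperplane, then $\nabla_x(f\circ h)$ is parallel to $n_1$. So multiplication by $f\circ h$ commutes with $\operatorname{div}_{\mathbf n}$ for $i\ge1$. Testing (2.1) with $(f\circ h)\varphi$, for $\varphi$ in a countable dense family, shows that almost every $(\mu_H^0,\dots,\mu_H^{k-1})$ satisfies (2.1) on $H$. In particular, the gradient of $\mu_H^0$ is a finite measure, so $\mu_H^0$ has a density $v_H$. This gives (2.2).

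For the converse, take liftings of the $v_i$, prepend $n_{H_i}$ to all frames and add. □

## 3 Penalizing the vertices of a polyhedron

### 3.1 The value of the functional

Call a function *polyhedral* if it agrees almost everywhere with a finite linear combination of characteristic functions of convex polytopes. For a polytope $P$ of dimension $k<d$ define recursively

$$W(\text{point})=a_0,\qquad W(P)=a_k\mathscr H^k(P)+\sum_{F\text{ facet of }P}W(F).\tag{3.1}$$

**Theorem 3.1.** *Let $u\in L^1(\mathbb R^d)$.*

1. *If $u$ is polyhedral and $-Du=\sum_i j_i\,n_{H_i}\mathscr H^{d-1}\llcorner H_i$, with hyperplanes that are distinct as sets, then*
$$\sum_iJ(j_i)\le R(u)\le\sum_i\big(J(j_i^+)+J(j_i^-)\big)<\infty.$$
2. *If $u$ is integer-valued and $R(u)<\infty$, then $u$ is polyhedral.*
3. *If $P$ is a convex $d$-polytope, then $R(\chi_P)=\sum_FW(F)$, summed over its facets.*

*Proof.* We prove the statements on all flats, by induction on the dimension $k$. The upper bound in 1 follows from Proposition 2.4, and it is finite because the $j_i^\pm$ are polyhedral.

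In both 1 and 2, the measure $Du$ is concentrated on a set $\Sigma$ of finite $\mathscr H^{k-1}$ measure. For integer-valued $u$ this follows from the coarea formula. At most countably many hyperplanes $H_i$ meet $\Sigma$ in positive measure. Apply (2.2) to an optimal lifting. For $X\subset\Sigma\setminus\bigcup_iH_i$ it gives $Du(X)=0$. For $X\subset H_i$ it shows that the jump across $H_i$ is

$$j_i=\pi(\{H_i\})\,v_{H_i}-\pi(\{-H_i\})\,v_{-H_i}.$$

As $J$ is even and sublinear, $\sum_iJ(j_i)\le R(u)$. This proves 1, and 3 follows by induction because each jump has one sign.

In 2, the $j_i$ are differences of traces and hence integer-valued. By induction, the last inequality shows that every nonzero integer-valued $j$ has $J(j)\ge a_0$. So only finitely many $j_i$ are nonzero. Thus $u$ is constant on the cells of a finite hyperplane arrangement, and by integrability it vanishes on the unbounded ones. □

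**Example 3.2.** For a convex polyhedron in $\mathbb R^3$,

$$R(\chi_P)=a_2\,\mathrm{area}(\partial P)+2a_1\sum_{\text{edges}}\mathrm{length}+2a_0\sum_{\text{vertices}}\mathrm{degree}.$$

If all vertices have degree three, the last term is $6a_0$ times their number.

### 3.2 Regular polyhedra

Recovery with uniform constants requires a quantitative notion of polyhedron. We use the convention $\operatorname{dist}(x,\emptyset)=\infty$.

**Definition 3.3.** Let $A\ge1$. A point is an $A$-regular $0$-cell, and it is its own center and only face. For $k\ge1$, an *$A$-regular surface* in a $k$-flat is a finite nonempty family of $A$-regular $(k-1)$-cells, called *facets*. Its *faces* are the faces of its facets, and those of dimension $k-2$ and $0$ are its *ridges* and *vertices*. We require:

1. Any two faces intersect in a union of common faces, and every ridge is a face of exactly two facets.
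2. For all faces $G,G'$ and all $x$,
$$\min\{1,\operatorname{dist}(x,G\cap G')\}\le A\big(\operatorname{dist}(x,G)+\operatorname{dist}(x,G')\big).\tag{3.2}$$
3. The hyperplanes of two distinct facets that touch form an angle of at least $1/A$.

An *$A$-regular $k$-cell* is the closure $P$ of a connected open subset of a $k$-flat such that $\operatorname{diam}P\le A$, $P$ contains a ball $B_{1/A}(x_P)$ around a center $x_P$, and $\partial P$ is the union of an $A$-regular surface. If $k\ge2$, any two facets must be joined by a sequence of facets in which neighbors share a ridge. The faces of $P$ are $P$ and the faces of its boundary.

An image $u_0\in L^1(\mathbb R^d)$ is *$(A,\Delta)$-regular* if $\tilde u=u_0(\Delta\,\cdot)$ satisfies $-D\tilde u=\sum_Fc_Fn_F\mathscr H^{d-1}\llcorner F$, where $F$ runs through an $A$-regular surface, $n_F$ is a unit normal and $c_F>0$.

**Example 3.4.** For finite unions of convex polytopes, (3.2) holds with some $A$ by Hoffman's bound [13]. Therefore the following are regular surfaces for some $A$:

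- the boundary of any convex polytope;
- any finite union of disjoint simple closed polygons in the plane;
- any closed triangulated surface embedded in $\mathbb R^3$ in which no two touching triangles are coplanar.

The parameter $A$ does not limit the number of facets of a surface. In the plane it is bounded in terms of $A_0$ if edge lengths lie in $[1,A_0]$, non-adjacent edges have distance at least $1$, and all corner angles have $|\sin|\ge1/A_0$.

We define $W$ on cells by (3.1). For a surface, $S$ denotes the union of its facets and $S^{(j)}$ the union of its faces of dimension at most $j$, and likewise $P^{(j)}$ for a cell. Each facet carries a unit normal $n_F$, and $\lambda_F$ is the signed distance to its hyperplane $H_F$.

If $G$ is not a face of $G'$, then $G\cap G'\subset\partial G$, and (3.2) gives

$$\operatorname{dist}(z,G')\ge A^{-1}\min\{1,\operatorname{dist}(z,\partial G)\}\quad(z\in G),\qquad\operatorname{dist}(x_G,G')\ge A^{-2}.\tag{3.3}$$

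In particular, the number of faces meeting a unit ball is bounded in terms of $d$ and $A$.

For a face $G$ let $\operatorname{mom}_G(f)=\int_Gf(x)\,(1,x-x_G)\in\mathbb R^{1+\dim G}$. For a vector field $Z$, let $\Lambda Z$ be the list of

$$\int_FZ\cdot n_F,\qquad\operatorname{mom}_G(Z\cdot n_F),\qquad\operatorname{mom}_F(\operatorname{div}Z)\tag{3.4}$$

for all facets $F$ and all ridges $G\subset F$. We call $Z$ *balanced* if the entries of the first two kinds vanish.

**Lemma 3.5.** *There is $C=C(d,A)$ such that the following holds.*

1. *The map $\Lambda$ has a linear right inverse $L$ with $\operatorname{supp}Ly\subset B_{1/2}(S)$ and $\|Ly\|_{C^3}\le C|y|_\infty$.*
2. *Let $S$ bound a cell $P$, with outer normals, and let $\int_P\operatorname{div}Z=0$. Then there is a divergence-free $Z'$ with $\|Z'\|_{C^2}\le C\sup_P|Z|$ such that $Z+Z'$ is balanced.*

*Proof.* Let $\psi_G\ge0$ be a fixed radial bump of radius $A^{-2}/4$ centered at $x_G$. By (3.3), its support meets only faces that contain $G$. The map $\ell\mapsto\operatorname{mom}_G(\psi_G\ell)$ is uniformly invertible on the affine functions on $G$, which we extend constantly in the normal directions. For a ridge $G$ with facets $F,F'$, transversality provides a bounded vector $m_{F,G}$ with

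$$m_{F,G}\cdot n_F=1,\qquad m_{F,G}\cdot n_{F'}=0.\tag{3.5}$$

For 1, first match the ridge moments by fields $\psi_G\ell\,m_{F,G}$. Then match the fluxes by multiples of $\psi_Fn_F$, and finally the remaining entries by fields $\psi_F\ell\lambda_Fn_F$. No step changes the entries matched before it.

For 2 with $\dim P=1$, subtract a constant. Otherwise let $\nabla^\perp$ be the rotated gradient in the two directions normal to a ridge $G$. The divergence-free field $\nabla^\perp\psi_G$ has flux $\pm\int_G\psi_G$ through $F$, the opposite flux through $F'$, and no other flux. The fluxes of $Z$ sum to zero, and the boundedly many facets are connected through ridges, so all fluxes can be cancelled in this way. The fields $\nabla^\perp(\psi_G\ell\lambda_{F'})$ have no flux. On $G$ they are orthogonal to $n_{F'}$ and uniformly transversal to $H_F$. They cancel the ridge moments. □

## 4 Stable dual certificates

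Throughout this section, $a_j\in[1/A,A]$ and all cells and surfaces are $A$-regular. A *constant* is a positive number depending only on $d$, $A$ and a localization radius $\delta$. A smooth function is *tame* if its derivatives of each order, including order zero, are bounded by constants. A *modulus* is a nondecreasing function $\omega:[0,\infty[\,\to[0,\frac18]$, depending only on the same parameters, that vanishes exactly at $0$.

### 4.1 Domination and the inductive statements

To add local certificates, we keep track of where each of them uses up the cost.

**Definition 4.1.** Let $f$ and $\theta\ge0$ be bounded Borel functions on a flat of dimension $k<d$. We say that $\theta$ *dominates* $f$, written $f\preceq\theta$, if

$$\int fv\le a_k\int\theta v+M(\mu;\theta)$$

for all integrable $v\ge0$ and all liftings $\mu$ of $v$.

Dominations can be added, multiplied by positive numbers and transported by isometries. They persist if $f$ is decreased or $\theta$ is increased, and always $f\preceq|f|/a_k$. Write $\|f\|_\sharp=\sup_x\|f\|_{L^d(B_1(x))}$.

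**Lemma 4.2.**

1. *Let $\Phi$ be a field with finite $C^1$ norm on a flat $E$ of dimension at least one. If $\Phi\cdot n_H\preceq\theta$ on every oriented hyperplane $H\subset E$, then $|\int v\operatorname{div}\Phi|\le M(\mu;\theta)$ for all $v\in L^1(E)$ and all liftings $\mu$ of $v$.*
2. *For $0<r\le1$ we have $f\preceq C_r\|f\|_\sharp\,\chi_{B_r(\{f\ne0\})}$, where $C_r$ depends only on $r,d,A$.*

*Proof.* For 1, apply (2.2) to $\Phi$ and to $-\Phi$. For 2, tile the flat by cubes of diameter $r/2$. On each open cube meeting $\{f\ne0\}$, use Hölder's inequality and the embedding of $\mathrm{BV}$ into $L^{d/(d-1)}$. Then sum and apply Proposition 2.3. On a point the claim is trivial. □

For a cell $P$ put

$$s_P(\zeta)=\frac1{W(P)}\int_P\zeta,\qquad q_P(\zeta)=s_P(\zeta)^2+\sum_{F\text{ facet of }P}|\operatorname{mom}_F(\zeta)|^2 .$$

We prove the following two statements alternately. Each asserts, for every $\delta\in\,]0,1]$, the existence of constants $c,C$ and a modulus $\omega$ with the stated properties.

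**(Cell$_k$)**, $0\le k<d$. For every $k$-cell $P$, with $U=B_\delta(P)$, there is a tame $g\in C_c^\infty(U)$ such that

$$\int_Pg=W(P),\qquad g=0\text{ on }B_c(P^{(k-2)}),\qquad-g\preceq(1-c)\chi_U,\tag{4.1}$$

and, whenever $\|\zeta\|_{C^2(B_{A+1}(x_P))}\le c$,

$$(g+\zeta)\chi_U\preceq\big(1+s_P(\zeta)+Cq_P(\zeta)-\omega(\operatorname{dist}(\cdot,P))\big)\chi_U.\tag{4.2}$$

**(Surf$_k$)**, $1\le k\le d$. For every surface in a $k$-flat and every tame $f$, there is a tame field $\Phi$, compactly supported in $B_\delta(S)$, such that

$$\int_F\Phi\cdot n_F=W(F)\text{ for all }F,\qquad\operatorname{div}\Phi=f\text{ on }B_c(S^{(k-2)}).\tag{4.3}$$

Moreover, for all balanced $Z$ with $\|Z\|_{C^2}\le c$ and on all oriented hyperplanes $H$,

$$(\Phi+Z)\cdot n_H\,\chi_{B_\delta(S)}\preceq\Big(1+C\max_F|\operatorname{mom}_F(\operatorname{div}Z)|^2-\omega(\operatorname{dist}(\cdot,S))\Big)\chi_{B_\delta(S)}.\tag{4.4}$$

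Statement (Cell$_0$) holds with $g=a_0$. The vanishing condition in (4.1) is what allows many facets to meet at a vertex, where their normal components could not be prescribed independently.

### 4.2 From cells to surfaces

We glue the certificates of the facets into one field. The gluing creates no error near a facet within its own hyperplane, and only small errors elsewhere. A steep penalty in the middle of each facet then absorbs these errors on hyperplanes that are slightly shifted or tilted.

**Proposition 4.3.** *(Cell$_{k-1}$) implies (Surf$_k$).*

*Proof.* Let $r_0=\min\{\delta,A^{-2}\}/8$. Apply (Cell$_{k-1}$) with radius $r_0$ to each facet. This gives functions $g_F$ on $U_F=H_F\cap B_{r_0}(F)$, constants $c_1\le\frac12$ and $C_1$, and a modulus $\omega_1$. Disjoint facets have distance at least $8r_0$, and so does $x_F$ from every other facet. Let $h_F$ be a tame function with values in $[0,1]$, supported in $B_{r_0}(x_F)$ and equal to $1$ on $B_{r_0/2}(x_F)$.

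For an affine function $\ell$ on $H_F$ put $\|\ell\|=|\ell(x_F)|+|\nabla\ell|$. If this is small, let

$$I_\ell x=x_F+(\mathrm{Id}-\nabla\ell\otimes\nabla\ell)^{1/2}(x-x_F)+\ell(x)n_F,\qquad n_\ell=\sqrt{1-|\nabla\ell|^2}\,n_F-\nabla\ell .$$

Then $I_\ell$ maps $H_F$ isometrically onto a hyperplane $H_\ell$ with normal $n_\ell$, and $\lambda_F\circ I_\ell=\ell$. The derivative of $\ell\mapsto\int_F(Y\circ I_\ell)\cdot n_\ell$ at $0$ is

$$t_F(Y)\ell=\int_F\big(\ell\,\partial_{n_F}Y\cdot n_F-Y\cdot\nabla\ell\big)=\int_F\ell\operatorname{div}Y-\int_{\partial F}\ell\,Y\cdot\nu,\tag{4.5}$$

where $\nu$ is the outer conormal. On a ridge, $\nu$ lies in the span of the two facet normals. Hence the boundary term vanishes for balanced $Y$.

We say that $H$ is *aligned* with $F$ if $H=\pm H_\ell$ with $\|\ell\|\le\tau$. The constant $\tau$ is fixed in Step 2. It is so small that $n_\ell\cdot n_F\ge\frac12$, that $I_\ell$ moves points of $B_{2A+2}(x_F)$ by at most $r_0/4$, and that no hyperplane is aligned with two touching facets.

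*Step 1: the penalty.* For $\kappa,w>0$ let

$$\Psi=-\kappa\sum_Fh_F\frac{\lambda_F^2}{w^2+\lambda_F^2}\,n_F .$$

For $\|\ell\|\le\tau$ and $x\in U_F$,

$$\Psi(I_\ell x)\cdot n_\ell\le\xi_\ell(x):=-\frac\kappa2\,h_F\big(x_F+4(x-x_F)\big)\frac{\ell(x)^2}{w^2+\|\ell\|^2}.$$

Put $\sigma=\|\ell\|^2/(w^2+\|\ell\|^2)$. Then $\|\xi_\ell\|_{C^2}\le C\kappa\sigma$, $s_F(\xi_\ell)\le-c\kappa\sigma$ and $q_F(\xi_\ell)\le C\kappa^2\sigma^2$. We can therefore fix $\kappa\le a_{k-1}c_1/2$ and $c_2\le c_1$, independently of $w$ and $\tau$, such that

$$\|\xi_\ell\|_{C^2}\le c_1/4,\qquad s_F(\xi_\ell)+2C_1q_F(\xi_\ell)\le-c_2\sigma.\tag{4.6}$$

With $C_*=C_{r_0/2}$ from Lemma 4.2, fix $\varepsilon>0$ such that $C_*\varepsilon\le\min\{c_2/16,\ \omega_1(r_0/2)/4\}$.

*Step 2: gluing.* We construct a tame field $\Phi_1$, independent of $w$ and supported in $B_{2r_0}(S)$, with three properties.

(a) We have $\operatorname{div}\Phi_1=f$ on $B_c(S^{(k-2)})$ for a constant $c$, and $t_F(\Phi_1)=0$ for all $F$.

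(b) On $U_F$ we have $\Phi_1\cdot n_F=g_F+e_F$, where $e_F=0$ on $F$ and, on $H_F$,
$$e_F\chi_{U_F}\preceq\tfrac12\omega_1(\operatorname{dist}(\cdot,F))\chi_{B_{2r_0}(F)}.$$

(c) On every oriented hyperplane $H$,
$$\Phi_1\cdot n_H=\sum_{F\text{ aligned}}\pm\beta_F\,g_F\circ I_\ell^{-1}+e_H,\qquad\beta_F\in[0,1],\quad\|e_H\|_\sharp\le\varepsilon,$$
where for each $F$ the sign and $\ell$ are given by $H=\pm H_\ell$.

There will be $k+1$ contributions to $e_F$. Each vanishes on $B_r(F)$ for some constant $r\le r_0$, and its $\sharp$-norm can be made arbitrarily small after $r$ is fixed. Lemma 4.2 with radius $r/2$ then gives (b), since $\omega_1(r/2)>0$.

*Directions.* Let $K_F$ be the set of points of $H_F$ at distance at least $c_1$ from $F^{(k-3)}$. It contains $\operatorname{supp}g_F$. Put $r_1=c_1/(4A)$. By (3.2), the sets $\{x\in K_F:\operatorname{dist}(x,G)\le r_1\}$ for distinct ridges $G\subset F$ have distance at least $c_1/(2A)$. So there is a tame field $m_F$ on $H_F$ with $m_F\cdot n_F=1$ that equals the vector $m_{F,G}$ of (3.5) on each of these sets.

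Let $r_2=\min\{r_0,r_1/(2A)\}$. Suppose that $x\in K_F$ is within $r_2$ of both $F$ and another facet $F'$. By (3.2) it is within $r_1$ of a common face. This face must be a ridge, so $m_F(x)\cdot n_{F'}=0$.

For $r_3\le r_2/2$, consider the points of $U_F$ that are at least $r_2$ away from $F$ and within $r_3$ of another facet. Let $\eta_F$, with values in $[0,1]$, be a cutoff equal to $1$ on this set and supported in its $r_3$-neighborhood. The other facets involved touch $F$ and are therefore transversal to $H_F$. Hence $\operatorname{supp}\eta_F$ has measure $O(r_3)$. The field $X_F=(1-\eta_F)g_Fm_F$ satisfies

$$X_F(x)\cdot n_{F'}=0\quad\text{if }F'\ne F\text{ and }\operatorname{dist}(x,F')\le r_3.\tag{4.7}$$

The first contribution to $e_F$ is $-\eta_Fg_F$. It vanishes on $B_{r_2/2}(F)$ and has $\sharp$-norm $O(r_3^{1/d})$.

*Extension.* We average cutoffs over widely separated scales, a device familiar from the construction of peak functions [2]. Let $b_0$ be smooth with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $]-1,1[$. For a large integer $l$ put $b(t)=\frac1l\sum_{i=1}^lb_0(l^it)$. For every affine $\ell$ there is $\beta\in[0,1]$ with

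$$\|b\circ\ell-\beta\|_{L^d(H_F\cap B_{2A+2}(x_F))}\le Cl^{-1/(2d)}.\tag{4.8}$$

Indeed, $b_0(l^i\ell)=1$ on this ball if $l^i\|\ell\|\le1/(4A+4)$. If $l^i\|\ell\|\ge\sqrt l$, its support in the ball has measure $O(l^{-1/2})$. For large $l$, at most one index satisfies neither condition.

With $x'$ the projection of $x$ to $H_F$, define

$$\Phi_0(x)=\sum_Fb(\lambda_F(x))\,X_F(x').$$

The summands are bounded independently of $r_3$ and $l$. If $H$ is not aligned with $F$ and $l$ is large in terms of $\tau$, then $H$ either misses the support of the $F$-th summand or forms an angle of at least $c\tau$ with $H_F$. So it meets this support in measure $O(1/(\tau l))$. If $H=H_\ell$ is aligned with $F$, the normal component of the summand, pulled back by $I_\ell$, differs from $(b\circ\ell)g_F$ by $O(\tau+r_3^{1/d})$ in $\sharp$-norm.

We choose first $\tau$, then $r_3$, then $l$. By (4.8), $\Phi_0$ then satisfies (c) with $\varepsilon/2$. The second contribution to $e_F$ comes from the summands of facets touching $F$, which are not aligned with $H_F$. For $l\ge2/r_3$ it vanishes on $B_{r_3/2}(F)$ by (4.7), and its $\sharp$-norm tends to $0$ as $l\to\infty$.

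*Divergence.* We correct the field near $S^{(j)}$ for $j=0,\dots,k-2$ in turn. Let $f_j$ be $f$ minus the divergence of the current field. Suppose that $f_j=0$ on $B_r(S^{(j-1)})$ for a constant $r\le r_0$, which is vacuous for $j=0$. For a $j$-face $G$ write $x=z+y$, with $z$ in the flat of $G$ and $y$ normal to it. For $r'\le r/(8A)$ put

$$Y_G(x)=\chi_G(z)\,b_0(|y|/r')\,y\int_0^1t^{k-j-1}f_j(z+ty)\,\mathrm dt .$$

This field vanishes unless $\operatorname{dist}(z,\partial G)\ge r/2$, so it is smooth. By (3.3), it vanishes within $r/(4A)$ of every face that does not contain $G$. Differentiation gives $\operatorname{div}Y_G=f_j$ on $B_{r'/2}(G)$. Adding all $Y_G$ thus achieves $f_{j+1}=0$ on $B_{r'/2}(S^{(j)})$.

If $G\subset F$, then $Y_G\cdot n_F=0$ on $H_F$. Hence the new contribution to $e_F$ vanishes on $B_{r/(4A)}(F)$. Since $|Y_G|\le r'\|f_j\|_\infty$, a small choice of $r'$ preserves (b) and (c).

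*Tilt.* Finally add the fields $h_F\,\ell_F(x')\,\lambda_F\,b_0(\lambda_F/r'')\,n_F$, with $\ell_F$ affine. Such a field vanishes on every $U_{F'}$, including $U_F$, and near $S^{(k-2)}$. It adds $\int_Fh_F\ell_F\ell$ to $t_F(\cdot)\ell$ and leaves the other $t_{F'}$ unchanged. So we can choose $\ell_F$, independently of $r''$, to achieve $t_F=0$. The field has supremum norm $O(r'')$, and a small $r''$ preserves (c). This completes the construction of $\Phi_1$.

*Step 3: verification.* The field $\Phi=\Phi_1+\Psi$ satisfies (4.3). Let $Z$ be balanced with $\|Z\|_{C^2}\le\min\{c_1/4,\ a_{k-1}c_2/16\}$, and fix $H$. We split $H\cap B_\delta(S)$ into the sets $I_\ell U_F$, for $F$ aligned with $H$, and the rest. The $r_0$-neighborhoods of the former sets are pairwise disjoint and lie in $B_\delta(S)$. On each of these sets we pull $(\Phi+Z)\cdot n_H$ back to $U_F$.

*Case 1: $H=H_\ell$ with $\|\ell\|\le w$.* The pulled-back function is at most

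$$g_F+e_F+Z\cdot n_F+\xi_\ell+\zeta_\ell,\qquad\zeta_\ell=\big((\Phi_1+Z)\circ I_\ell\big)\cdot n_\ell-(\Phi_1+Z)\cdot n_F .$$

All constants in the following estimates are independent of $w$. On $H_F\cap B_{2A+2}(x_F)$ we have $\|\zeta_\ell\|_{C^1}\le C\|\ell\|$. By (a) and (4.5),

$$\int_F\zeta_\ell=\int_F\ell\operatorname{div}Z+O(\|\ell\|^2).$$

Mollify $\zeta_\ell$ at a large constant multiple of the scale $\|\ell\|$. If $w$ is small, the result $\tilde\zeta$ satisfies $\|\tilde\zeta\|_{C^2}\le c_1/2$ and $|\tilde\zeta-\zeta_\ell|\le C\|\ell\|^2$ on $H_F\cap B_{A+1}(x_F)$.

Apply (4.2) to $Z\cdot n_F+\xi_\ell+\tilde\zeta$. Since $Z$ is balanced, its first term contributes neither to $s_F$ nor to $q_F$. Moreover $q_F(\xi_\ell+\tilde\zeta)\le2q_F(\xi_\ell)+C\|\ell\|^2$. By (4.6), the function without $e_F$ is therefore dominated by

$$\Big(1+C|\operatorname{mom}_F(\operatorname{div}Z)|^2+C'\|\ell\|^2-c_2\sigma-\omega_1(\operatorname{dist}(\cdot,F))\Big)\chi_{U_F}.$$

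Here $\sigma\ge\|\ell\|^2/(2w^2)$. We now fix $w\le\tau$ so small that also $c_2/(2w^2)\ge C'+1$. The term $e_F$ is dominated by (b).

*Case 2: $H=H_\ell$ with $w<\|\ell\|\le\tau$.* By (c) and $\xi_\ell\le0$, the function is at most $\beta_F(g_F+\xi_\ell)+e_H+|Z|$. As $\sigma\ge\frac12$, (4.2) and (4.6) dominate the first term by $(1-c_2/2)\chi_{U_F}$.

*Case 3: $H=-H_\ell$.* The function is at most $-\beta_Fg_F+\kappa+e_H+|Z|$. By (4.1), the first two terms are dominated by $(1-c_1/2)\chi_{U_F}$.

In Cases 2 and 3, the term $e_H\chi_{U_F}$ is dominated by $C_*\varepsilon$ on the $r_0/2$-neighborhood of $U_F$, and $|Z|$ by $c_2/16$.

*The rest.* Here the function is at most $e_H+\kappa+|Z|$. The last two terms are dominated pointwise by $\frac14+\frac{c_2}{16}$. The first is dominated by $C_*\varepsilon$ on a subset of $B_\delta(S)$ which meets $I_\ell U_F$ only at points $I_\ell x$ with $\operatorname{dist}(x,F)\ge r_0/2$.

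Adding these dominations gives a weight that vanishes outside $B_\delta(S)$. At a point $I_\ell x$ in Case 1 it is at most

$$1+C|\operatorname{mom}_F(\operatorname{div}Z)|^2-\|\ell\|^2-\tfrac14\omega_1(\operatorname{dist}(x,F)).$$

It is at most $1-c_2/4$ in Cases 2 and 3, and at most $\frac12$ on the rest. Since $\operatorname{dist}(I_\ell x,S)\le\operatorname{dist}(x,F)+C\|\ell\|$, we obtain (4.4) with $\omega(t)=\min\{\omega_1(t/2)/4,\ (t/(2C))^2,\ c_2/4\}$. □

### 4.3 From surfaces to cells

**Proposition 4.4.** *For $1\le k<d$, (Surf$_k$) implies (Cell$_k$).*

*Proof.* Let $\rho_j$, $j\ge1$, be standard cutoffs equal to $1$ on $P$ and supported in $B_{2^{-j}\delta}(P)$. Let $\rho$ be their convex combination with coefficients proportional to $2^{-j^2}$. Then $\rho$ is tame, equals $1$ on $P$, is supported in $B_{\delta/2}(P)$, and satisfies $0\le\rho\le1-\omega(\operatorname{dist}(\cdot,P))$ for a modulus $\omega$.

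Apply (Surf$_k$) to $\partial P$ with outer normals and $f=-a_k\rho$, decreasing $\omega$ so that it also serves in (4.4). Put

$$g=a_k\rho+\operatorname{div}\Phi .$$

The first two properties in (4.1) follow from (4.3) and (3.1). By (4.4) with $Z=0$ and Lemma 4.2, every $v\ge0$ satisfies

$$-\int gv\le\min\Big\{M(\mu;\chi_U),\ \|g\|_\infty\int_Uv\Big\}\le\frac{\|g\|_\infty}{\|g\|_\infty+a_k}\Big(a_k\int_Uv+M(\mu;\chi_U)\Big).$$

This is the third property.

Now let $\zeta$ be small in $C^2$. Put $s=s_P(\zeta)$ and $\zeta'=(\zeta-sg)/(1+s)$, so that $g+\zeta=(1+s)(g+\zeta')$ and $\int_P\zeta'=0$. Solve $\operatorname{div}Z=\zeta'$ on $B_{A+1}(x_P)$ by integrating in one coordinate direction. Balance $Z$ by Lemma 3.5, and multiply it by a tame cutoff that equals $1$ on $B_{\delta/2}(P)$ and is supported in $U$. Then

$$\|Z\|_{C^2}\le C\|\zeta\|_{C^2},\qquad|\operatorname{mom}_F(\operatorname{div}Z)|^2=|\operatorname{mom}_F(\zeta')|^2\le Cq_P(\zeta).$$

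Let $\theta=(1+Cq_P(\zeta)-\omega(\operatorname{dist}(\cdot,P)))\chi_U$. Using (4.4) on $B_\delta(\partial P)$ and the smallness of $Z$ elsewhere, we get $(\Phi+Z)\cdot n_H\preceq\theta$ on every $H$. Write

$$(g+\zeta')\chi_U=\operatorname{div}(\Phi+Z)+\big[a_k\rho+(\zeta'-\operatorname{div}Z)\chi_U\big].$$

The bracket equals $a_k\rho$ on $B_{\delta/2}(P)$ and is small on the rest of $U$, so it is at most $a_k\theta$. By Lemma 4.2, $(g+\zeta')\chi_U\preceq\theta$. Multiplication by $1+s$ gives (4.2) with $2C$ and $\omega/2$. □

The induction is complete. We record its outcome in the form needed below.

**Theorem 4.5.** *Let $u_0$ be $(A,1)$-regular and $a_j\in[1/A,A]$. Then $R(u_0)=\sum_Fc_FW(F)$. Moreover, there are $c_0=c_0(d,A)>0$ and a tame field $\Phi$ supported in $B_{1/2}(S)$ such that*

$$\int u\operatorname{div}(\Phi+Z)\le R(u)\quad\text{for all }u\in L^1(\mathbb R^d),\ \text{with equality for }u=u_0,$$

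*whenever $\Lambda Z=0$ and $\|Z\|_{C^2}\le c_0$.*

*Proof.* Apply (Surf$_d$) with $\delta=\frac12$ and $f=0$. For small $c_0$ we get $(\Phi+Z)\cdot n_H\preceq1$ on every $H$, and Lemma 4.2 gives the inequality. For $u=u_0$ the left-hand side equals $\sum_Fc_FW(F)$. This is at least $R(u_0)$, by repeated use of the last assertion of Proposition 2.4. □

## 5 Application to recovery from Fourier data

Let $Q=[0,1]^d$. We extend real functions $u\in L^1(Q)$ by zero and write $\hat u(\xi)=\int_Qu\,e^{-2\pi i\xi\cdot x}$. For a finite set $\Gamma\subset\mathbb Z^d$ we consider

$$\min_{u\in L^1(Q)}R(u)\quad\text{subject to}\quad\hat u(\xi)=\hat u_0(\xi)\ \text{ for all }\xi\in\Gamma.\tag{5.1}$$

**Assumption 5.1.** *The image $u_0$ is $(A,\Delta)$-regular and vanishes outside $[\Delta,1-\Delta]^d$. The weights satisfy $1/A\le a_j\Delta^j\le A$ for all $j$.*

In the plane, the condition on the weights says that $\beta/\alpha$ is comparable to $\Delta$, up to an irrelevant common factor. No condition is placed on the sizes of the jumps $c_F$.

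In the proofs we dilate by $1/\Delta$. This replaces $a_j$ by $a_j\Delta^j$, so that Theorem 4.5 applies. We regard all fields as periodic with period $1/\Delta$, which does not change $\Phi$ or $Ly$ on the dilated cube. Let $\mathcal Y_\Gamma$ be the space of real trigonometric fields with frequencies in $\pm\Delta\Gamma$. As in [5], we measure the error by a Bregman distance.

**Lemma 5.2.** *Let $0\in\Gamma$. Suppose that $\Lambda$ is surjective on $\mathcal Y_\Gamma$ and that some $\Phi^*\in\mathcal Y_\Gamma$ satisfies $\Lambda\Phi^*=\Lambda\Phi$ and $\|\Phi^*-\Phi\|_{C^2}\le c_0/2$. Then $u_0$ is the unique solution of (5.1). Moreover, $D(u)=R(u)-\int u\operatorname{div}\Phi^*$ satisfies $D(u_0)=0$ and*

$$\Big|\int(u-u_0)\operatorname{div}Z\Big|\le\frac2{c_0}\|Z\|_{C^2}\,D(u)\quad\text{whenever }\Lambda Z=0.\tag{5.2}$$

*Proof.* The last two claims follow from Theorem 4.5, applied to $\Phi^*-\Phi$ and to $\Phi^*-\Phi\pm\frac{c_0}2Z/\|Z\|_{C^2}$.

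Let $u$ be feasible with $R(u)\le R(u_0)$. Then $D(u)=R(u)-R(u_0)\le0$. Every periodic $C^2$ field is the sum of a field in $\mathcal Y_\Gamma$ and one in the kernel of $\Lambda$. By feasibility and (5.2), $u-u_0$ annihilates all divergences. It is therefore constant on the cube, and its mean is zero. □

### 5.1 Low-pass data

**Theorem 5.3.** *There is $C=C(d,A)$ with the following property. Let Assumption 5.1 hold, and let $\Gamma=\{\xi:|\xi|_\infty\le f_c\}$ with $f_c\ge C/\Delta$. Then $u_0$ is the unique solution of (5.1). Moreover, if $\Pi$ is the Fourier projection onto $\Gamma$, every $u\in L^1(Q)$ satisfies*

$$\Delta^{-d}\|u-u_0\|_1\le C\Big(\sqrt{R(u_0)\,\varepsilon}+\varepsilon\Big),\qquad\varepsilon=\big(R(u)-R(u_0)\big)^++\Delta^{-d}\|\Pi(u-u_0)\|_1.\tag{5.3}$$

*Proof.* Let $\phi$ be a real even Schwartz function with integral $1$ and Fourier support in the unit ball, and let $\phi_t=t^{-d}\phi(\cdot/t)$. The operator $KY=\phi_{t_0}*Y$ maps into $\mathcal Y_\Gamma$ if $f_c\ge1/(t_0\Delta)$, and

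$$\|Y-KY\|_{C^2}\le Ct_0\|Y\|_{C^3}.\tag{5.4}$$

We have $|\Lambda Y|_\infty\le C\|Y\|_{C^1}$. So for a small constant $t_0\le1$, the matrix $\Lambda KL$ is within $\frac12$ of the identity on $\ell^\infty$. Hence $B=KL(\Lambda KL)^{-1}$ is a right inverse of $\Lambda$ with values in $\mathcal Y_\Gamma$ and $\|By\|_{C^2}\le C|y|_\infty$. The field $\Phi^*=K\Phi+B\Lambda(\Phi-K\Phi)$ is within $Ct_0$ of $\Phi$ in $C^2$. For small $t_0$, Lemma 5.2 gives uniqueness.

Let $h=u-u_0$ in the dilated variables, and assume $\varepsilon<\infty$. For $Y\in\mathcal Y_\Gamma$ we have $|\int h\operatorname{div}Y|\le\varepsilon\|\operatorname{div}Y\|_\infty$. In particular $D(u)\le C\varepsilon$. Splitting a general periodic field as $Y=B\Lambda Y+Z$ and using (5.2) gives

$$\Big|\int h\operatorname{div}Y\Big|\le C\varepsilon\|Y\|_{C^2}.\tag{5.5}$$

For periodic $f$ with $|f|\le1$ and for $0<t\le1$, write

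$$f=(f-\phi_t*f)+\operatorname{div}Y+\phi_1*f,\qquad Y=\int_t^1\Big(\frac xs\,\phi_s\Big)*f\,\mathrm ds .$$

Here $\|Y\|_{C^2}\le C/t$. By Proposition 2.3, the total variation of $h$ is at most $C(R(u_0)+\varepsilon)$. Testing the three terms against $h$ therefore yields

$$\|h\|_1\le C\big(tR(u_0)+\varepsilon/t+\varepsilon\big).$$

Optimizing over $t$ proves (5.3). □

If the data $y$ satisfy $\|y-\Pi u_0\|_2\le\sigma$, then every minimizer of $R$ subject to $\|y-\Pi u\|_2\le\sigma$ obeys (5.3) with $\varepsilon\le2\Delta^{-d}\sigma$. Also, a fixed image with fixed weights can be treated by taking $A$ large. By Example 3.4, every convex polytope and every simple polygon inside the open cube is thus recovered from finitely many coefficients, for any positive weights.

### 5.2 Random samples

The jump set may occupy only a small part of the cube. In that case most of the coefficients can be omitted.

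**Theorem 5.4.** *There are $C',C''$, depending only on $d$ and $A$, with the following property. Let Assumption 5.1 hold, let the jump set of $u_0$ have $N$ vertices, and let $0<p<1$. Let $\Gamma$ consist of $0$ and of*

$$m\ge C''N\log N\,\log\frac1{p\Delta}$$

*frequencies drawn independently and uniformly from $\Gamma_0=\{\xi:|\xi|_\infty\le C'/\Delta\}$. Then, with probability at least $1-p$, the image $u_0$ is the unique solution of (5.1).*

*Proof.* We use the golfing scheme of Gross [12], which was adapted to point sources off the grid in [18]. Let $K$ be as above and $C'=1/t_0$. Divide the samples into batches $0,\dots,l$ of size $m'\ge CN\log(1/(p\Delta))$, where $l=\lceil C\log N\rceil$. Let $\widehat{KY}(\xi)$ denote the coefficients of the Fourier series of $KY$ on the dilated cube, and put

$$K_jY(x)=\frac{|\Gamma_0|}{m'}\sum_{\xi\text{ in batch }j}\operatorname{Re}\big(\widehat{KY}(\xi)\,e^{2\pi i\Delta\xi\cdot x}\big).$$

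Then $K_jY\in\mathcal Y_\Gamma$, and its expectation is $KY$.

Let $Y$ be supported in $B_{1/2}(S)$ and independent of batch $j$. This set has volume $O(N)$, because every facet has a vertex and every vertex lies in boundedly many facets. Since $|\Gamma_0|=O(\Delta^{-d})$, the trivial bound and Parseval's identity give

$$|\Gamma_0|\,|\widehat{KY}(\xi)|\le CN\|Y\|_\infty,\qquad|\Gamma_0|\sum_\xi|\widehat{KY}(\xi)|^2\le CN\|Y\|_\infty^2 .$$

These are bounds for the size and the variance of the terms averaged in $K_jY(x)$. They also hold for derivatives, as the frequencies $\Delta\xi$ are bounded. Their constants depend on $t_0$. Apply Bernstein's concentration inequality on a grid of $O(\Delta^{-d})$ points that controls the supremum of trigonometric polynomials with these frequencies. Together with (5.4), this shows that for any prescribed constant $\eta>0$ we can fix $t_0$ such that

$$\|K_jY-Y\|_{C^2}\le\eta\|Y\|_{C^3}\tag{5.6}$$

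fails with probability at most $C\Delta^{-d}e^{-cm'/N}$.

For a vector $y$ define $y^{(0)}=y$ and $y^{(j)}=\Lambda(\mathrm{Id}-K_j)Ly^{(j-1)}$, and put

$$Ty=y^{(l)},\qquad By=\sum_{j=1}^lK_jLy^{(j-1)} .$$

These maps are linear, and $\Lambda B=\mathrm{Id}-T$. Let $y_*=\Lambda(\Phi-K_0\Phi)$.

We apply (5.6) to $\Phi$ with $j=0$. For $j\ge1$ we apply it to $Ly^{(j-1)}$, where $y$ is $y_*$ or one of the $O(N)$ coordinate vectors. These fields depend only on earlier batches. There are $O(N\log N)$ events and $N=O(\Delta^{-d})$, so all of them occur with probability at least $1-p$.

On this event, and for small $\eta$, each such $y$ satisfies $|y^{(j)}|_\infty\le2^{-j}|y|_\infty$ and $\|By\|_{C^2}\le C|y|_\infty$. Also $|y_*|_\infty\le C\eta$. The constants here do not depend on $\eta$. Summing over the coordinate vectors gives

$$\|T\|_{\ell^\infty\to\ell^\infty}\le CN2^{-l}\le\tfrac12,\qquad\|B\|_{\ell^\infty\to C^2}\le CN .$$

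In particular $\Lambda$ is surjective on $\mathcal Y_\Gamma$. The field

$$\Phi^*=K_0\Phi+B(\mathrm{Id}-T)^{-1}y_*=K_0\Phi+By_*+B(\mathrm{Id}-T)^{-1}Ty_*$$

satisfies $\Lambda\Phi^*=\Lambda\Phi$ and $\|\Phi^*-\Phi\|_{C^2}\le C\eta(1+N2^{-l})$. For small $\eta$, Lemma 5.2 applies. □

### 5.3 Limits of exact recovery

**Remark 5.5.** For $A$ large in terms of $d$, place $n$ cubes of side $\Delta$ at mutual distance at least $\Delta$, with arbitrary positive gray values. These images are $(A,\Delta)$-regular and have $N=2^dn$ vertices. With fewer than $n$ real linear measurements, each of them has the same data as another one. So every method needs order $N$ measurements. As $n$ can be of order $\Delta^{-d}$, every method also needs a bandwidth of order $1/\Delta$.

The exponent $\frac12$ in (5.3) cannot be improved either. Let $u$ be the mean of the two translates of $u_0$ by $\pm tn_F$, for some facet $F$. Then $R(u)\le R(u_0)$ and $\varepsilon=O(t^2)$, while $\|u-u_0\|_1$ is of order $t$.

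**Example 5.6.** Junctions cannot be admitted in general. Let $T_1\subset T_2$ be triangles in the open unit square with a common side $G$, such that the third vertex of $T_1$ is interior to $T_2$. We claim that $u_0=\chi_{T_1}+\chi_{T_2}$ solves (5.1) for no finite $\Gamma$ and no positive weights.

Suppose it did. The optimal value is a finite sublinear function on the finite-dimensional space of possible data, so it has a subgradient. This gives a trigonometric polynomial $g$ with $\int gu\le R(u)$ on $L^1(Q)$ and equality at $u_0$. By Theorem 3.1, $R(u_0)=R(\chi_{T_1})+R(\chi_{T_2})$. Hence both $T_i$ maximize $\int_Tg-a_1\mathscr H^1(\partial T)$ among triangles $T\subset Q$. Moving the side $G$ parallel to itself gives

$$\int_Gg=a_1\Big(\cot\frac{\gamma_i}2+\cot\frac{\gamma_i'}2\Big),\qquad i=1,2,$$

where $\gamma_i,\gamma_i'$ are the angles of $T_i$ at the ends of $G$. The right-hand side is strictly larger for $i=1$, a contradiction.

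**Remark 5.7.** The vertex term is essential. If a polygon minimized the isotropic total variation under finitely many Fourier constraints, there would be a bounded multiplier $g$ as above. Cutting off a convex corner at distance $t$ lowers the perimeter by order $t$ but changes $\int gu$ only by $O(t^2)$, which is impossible.

## 6 Conclusions

Iterating the lifting of [3] along the faces of all dimensions gives a linear program over measures that penalizes the edges and vertices of polyhedra. It decomposes into problems of the same kind on hyperplanes. This structure yields both its exact values on polytopes and dual certificates that are stable under perturbation. As a consequence, shape-regular polyhedral images without junctions are recovered exactly, for weights matched to their scale, from a number of Fourier coefficients that is linear in the number of vertices up to logarithms.

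Several questions remain. We have not tracked the dependence of the constants on $A$, so the uniform bounds do not cover faces of very different sizes or nearly flat angles. By Example 5.6, general junctions require a modified functional. Finally, for $d=3$ the lifted measures live on spaces of dimension up to six, and we have not addressed their efficient discretization.
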